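\documentclass{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\NI}{\noindent}
\newcommand{\HB}{\hfill{$\Box$}}
\newcommand{\III}{\vspace{3 mm}}

\title{The H-index can be easily manipulated:\\ a proof by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an author may merge any of their articles and that citation counts add up under merging. De Keijzer and Apt showed that one can then decide in polynomial time whether the H-index can be raised, and find suitable merges if it can. We give a shorter proof, in which one application of the pigeonhole principle and one count replace their four-step normalization of a solution. We also shorten the proof of their second result, that deciding whether a prescribed H-index can be reached is strongly $\mathsf{NP}$-complete.
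\end{abstract}

\section{Introduction}

The \emph{H-index} of an author, proposed by Hirsch~\cite{Hir05}, is the largest number $h$ such that $h$ of the author's articles have at least $h$ citations each. Its value depends on what is counted as a single article. Google Scholar leaves this partly to the author, who can \emph{merge} several entries of a profile into one.

De Keijzer and Apt~\cite{KA13} studied this operation in a model where arbitrary articles can be merged and their citation counts are added. Van Bevern et al.~\cite{BKNSW16} then considered restricted merges and other ways of counting citations. They showed, for instance, that raising the H-index becomes $\mathsf{NP}$-hard if a paper that cites several parts of a merged article is counted only once. Further work treats the undoing of merges~\cite{BKMNSW16} and other indices~\cite{PE16,Yan26}.

This note stays within the additive model of~\cite{KA13} and returns to the two questions settled there.
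\begin{itemize}
\item Can merging raise a given author's H-index at all?
\item Can merging bring it up to a prescribed target?
\end{itemize}
The first question is easy and the second is hard. Our contribution is a simpler proof of each fact, chiefly of the first, for which we know of no earlier proof besides the original one.

\section{The two results}

The input is a list $S = (x_1, \ldots, x_n)$ of positive integers. We call the indices $1, \ldots, n$ \emph{articles}, and read $x_i$ as the number of citations of article $i$. The \emph{weight} of a set $T$ of articles is $w(T) = \sum_{i \in T} x_i$.

A sequence of merges produces a partition $\mathcal{T}$ of the articles into nonempty \emph{blocks}. Its H-index $v(\mathcal{T})$ is the largest integer $k \geq 0$ such that at least $k$ blocks have weight at least $k$. The H-index before merging is $v(\bar{S})$, where $\bar{S}$ is the partition into singletons. A partition $\mathcal{T}$ is \emph{improving} if $v(\mathcal{T}) > v(\bar{S})$.

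\paragraph{H-index improvement problem} Given $S$, output an improving partition or report that there is none.

\paragraph{H-index achievability problem} Given $S$ and $k$, decide whether some partition $\mathcal{T}$ satisfies $v(\mathcal{T}) \geq k$.

\begin{theorem}[de Keijzer and Apt]
\label{thm:one}
There is a polynomial-time algorithm for the H-index improvement problem.
\end{theorem}

\begin{theorem}[de Keijzer and Apt]
\label{thm:two}
H-index achievability is $\mathsf{NP}$-complete, and remains so when all input numbers are written in unary.
\end{theorem}

In~\cite{KA13}, Theorem~\ref{thm:one} is derived from a criterion for the existence of an improving partition. Nearly all the work goes into showing that the criterion is necessary. An arbitrary improving partition is given four structural properties in turn, by splitting blocks, merging blocks and swapping articles, and each modification has to keep the partition improving.

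Lemma~\ref{lem:one} below is their criterion, written as a single inequality, and the partition that shows its sufficiency is also theirs. What is new is the proof of necessity, which leaves the given partition unchanged. It picks one block that avoids the most cited articles and bounds the size of that block by counting the articles in the others.

For Theorem~\ref{thm:two} we follow~\cite{KA13} in reducing from 3-PARTITION and padding with copies of the target $k$. We scale the numbers instead of shifting them, so that the cardinalities of the blocks play no role. Their normalization of the solution is replaced by the observation that the total weight leaves no slack. This is a standard device, used for example in the hardness proof for \emph{Cautious Dividing} in~\cite{BKMNSW16}.

\section{Proofs of the theorems}

\NI
\textbf{Proof of Theorem~\ref{thm:one}}.
Sort the list so that $x_1 \geq \cdots \geq x_n$, and let $h = v(\bar{S})$. By the definition of the H-index, $x_i \geq h$ for $i \leq h$ and $x_i \leq h$ for $i > h$.

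Call a set of articles \emph{heavy} if its weight exceeds $h$. A partition is then improving iff it has at least $h+1$ heavy blocks. Let $c$ be the number of articles $i \leq h$ with $x_i = h$. The heavy singletons are thus exactly the sets $\{i\}$ with $i \leq h-c$.

\begin{lemma}
\label{lem:one}
An improving partition exists iff
\begin{equation}
\label{eq:test}
x_{h+1} + \cdots + x_{n-c} > h,
\end{equation}
where the sum is $0$ if $n-c \leq h$.
\end{lemma}

\NI
\emph{Proof}.
Take $h+1$ heavy blocks of an improving partition. They are disjoint, so one of them, say $T$, contains none of the articles $1, \ldots, h$. At most $h-c$ of the other $h$ blocks are singletons, so together these $h$ blocks contain at least $h+c$ articles. Hence $|T| \leq n-h-c$. As $T \subseteq \{h+1, \ldots, n\}$ and the list is sorted,
\[
h \;<\; w(T) \;\leq\; x_{h+1} + \cdots + x_{h+|T|} \;\leq\; x_{h+1} + \cdots + x_{n-c}.
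\]

Conversely, assume~\eqref{eq:test}. Then $n-c > h$, so the following $h+1$ sets form a partition of the articles:
\begin{itemize}
\item the $h-c$ heavy singletons,
\item the $c$ pairs $\{h-j,\, n-j\}$ with $0 \leq j < c$, which are heavy because $x_{h-j} = h$ and $x_{n-j} \geq 1$,
\item the set $\{h+1, \ldots, n-c\}$, which is heavy by~\eqref{eq:test}. \HB
\end{itemize}

The algorithm sorts $S$, computes $h$ and $c$, and tests~\eqref{eq:test}. If the test succeeds, it outputs the partition just listed. Otherwise it reports that no improving partition exists. Each step takes polynomial time.
\HB
\III

For example, the list $(7,6,4,4,3,2,2,1)$ has $h = 4$ and $c = 2$. The test reads $3+2 > 4$, and the algorithm returns five blocks, of weights $7$, $6$, $4+1$, $4+2$ and $3+2$. Without the last article the sum in~\eqref{eq:test} is only $3$, so no improvement is possible.
\III

\NI
\textbf{Proof of Theorem~\ref{thm:two}}.
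A partition $\mathcal{T}$ with $v(\mathcal{T}) \geq k$ can be checked in polynomial time, so the problem lies in $\mathsf{NP}$.

An instance of 3-PARTITION consists of positive integers $m$, $b$ and $a_1, \ldots, a_{3m}$ with $b/4 < a_i < b/2$ and $\sum_i a_i = mb$. It asks whether the $a_i$ can be divided into $m$ groups of sum $b$ each. This problem is $\mathsf{NP}$-complete even when the numbers are written in unary~\cite{GJ79}.

Given such an instance, put $k = mb$, and let $S$ consist of $ma_1, \ldots, ma_{3m}$ followed by $k-m$ copies of $k$. The total weight is
\[
mk + (k-m)k = k^2.
\]
In particular, $(S,k)$ can be written down in unary in polynomial time.

If the $a_i$ can be divided as required, then the $m$ scaled groups and the $k-m$ added articles form $k$ blocks of weight $k$, so H-index $k$ is achievable.

Conversely, suppose that a partition has $k$ blocks of weight at least $k$. The total weight is $k^2$ and every article has positive weight, so these blocks contain all the articles and each has weight exactly $k$. Each of the $k-m$ added articles is therefore a block by itself. The remaining $m$ blocks divide the numbers $ma_i$ into groups of sum $mb$, and so divide the $a_i$ into $m$ groups of sum $b$.
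\HB

\end{document}
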